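# Accumulated Violation Pursuit for Sparse LCP and a Quadratic Condition Number Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a linear complementarity problem (LCP) with an $s$-sparse solution can be solved globally at a cost governed by $s$. The matrix need not be symmetric, monotone or a P-matrix. We assume only that its principal submatrices of order up to $k$ are P-matrices with condition number at most $\kappa$. If $k>\kappa^2s$, a parameter-free pursuit method finds the solution exactly, in polynomial time, and reads at most $\kappa^2s$ columns. For symmetric matrices, an order $k$ linear in $\kappa$ is enough. We prove that in general the square cannot be removed by any algorithm. At $k=c\kappa^2s$, for an absolute constant $c>0$, nearly quadratically many entries must be read, even for P-matrices. Under the planted clique hypothesis, no polynomial-time algorithm exists at this order.

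**AMS subject classifications.** 90C33, 90C60, 68Q17

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem asks for a point of
$$\mathrm{sol}(M,q):=\{x\in\mathbb R^n:\ x\ge0,\ Mx+q\ge0,\ \langle x,Mx+q\rangle=0\}.$$
In bimatrix games and portfolio selection, the solutions of interest often have few nonzero entries. This leads to the sparse LCP
$$x\in\mathrm{sol}(M,q),\qquad \|x\|_0\le s. \tag{1.1}$$
A candidate for (1.1) can be verified from $s$ columns of $M$. This paper determines how well conditioned the small principal submatrices must be for a solution to be *found* at a comparable cost.

### 1.1 Earlier methods

Sparse solutions have been studied through $\ell_p$ and convex relaxations [8, 17] and through thresholding for co-coercive maps [18]. Zhou, Shang, Pan and Li [20] introduced P$_s$-matrices, whose principal minors of order up to $s$ are positive. They applied Newton hard thresholding to a merit function. For positive semidefinite P$_s$-matrices their convergence theorem yields stationary points of the sparsity constrained model, which need not solve (1.1).

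Interior point methods solve the LCP in time polynomial in the input length and the handicap of $M$ [13]; see [10, 15] for recent advances. These methods read all of $M$ and require the whole matrix to be sufficient.

More is known when there is an objective to minimize. With restricted condition number $\kappa$, hard thresholding succeeds at sparsity level $O(\kappa^2s)$ [11]. Axiotis and Sviridenko [1] lowered this to $O(\kappa s)$. Lin, Mirrokni and Woodruff [14] showed that the exponent one is optimal under a small-set expansion hypothesis. A nonsymmetric LCP has no such objective, and we show that its exponent is two.

### 1.2 Contributions

Let $\kappa_k(M)$ be the restricted condition number of Definition 2.2.

i) We propose accumulated violation pursuit (AVP). If $k>\kappa_k(M)^2s$ for some $k\le n$, it returns the solution of (1.1) in polynomial time after reading at most $\kappa_k(M)^2s$ columns. It needs none of $s$, $k$, $\kappa_k(M)$ as input; see Theorem 3.2. To our knowledge this is the first global guarantee for the sparse LCP under a restricted P-property.

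ii) We prove that the order $\kappa^2s$ is optimal among all algorithms, up to an absolute constant; see Theorem 4.2. The lower bound on the number of entries read is unconditional. The lower bound on running time assumes the planted clique hypothesis.

iii) The analysis of AVP uses a finer quantity $\theta_k(M)\ge\kappa_k(M)^{-2}$. In terms of this quantity the threshold is exact; see Proposition 4.4.

### 1.3 Organization

Section 2 quantifies the P$_k$-property. Section 3 presents AVP and its convergence. Section 4 contains the lower bounds, and Section 5 concludes. All proofs are in Appendix A.

### 1.4 Notation

Let $[n]:=\{1,\dots,n\}$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_C$ is the indicator vector of $C$. The entrywise product is $x\circ z$. Logarithms, inequalities and $x_+:=\max\{x,0\}$ act entrywise. We write $\|\cdot\|$ for the Euclidean and spectral norms, $x_T$ for a subvector, and $M_{TT}$ for a principal submatrix. A vector is $s$-sparse if its number of nonzero entries $\|x\|_0$ is at most $s$.

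## 2 Preliminaries

**Definition 2.1.** A square matrix is a P-matrix if all its principal minors are positive. It is a P$_k$-matrix [20] if those of order at most $k$ are positive.

For a square matrix $A$ and a vector $h$, put
$$I_+:=\{i:\ h_i(Ah)_i>0\}.$$
We use two classical facts [9, Theorems 3.3.4 and 3.3.7]. First, $A$ is a P-matrix if and only if $I_+\neq\emptyset$ for every $h\neq0$. Second, in that case $\mathrm{sol}(A,c)$ is a single point for every $c$. Consequently (1.1) has at most one solution when $M$ is a P$_{2s}$-matrix, because two solutions would both solve the subproblem on the union of their supports.

**Definition 2.2.** With $\Lambda$ ranging over nonnegative diagonal matrices and $0/0:=0$, let
$$\mu(A):=\inf_\Lambda\sigma_{\min}(A+\Lambda),\qquad \theta(A):=\inf_{h\neq0}\frac{\|(Ah)_{I_+}\|^2}{\|Ah\|^2}.$$
Let $\kappa(A):=\|A\|/\mu(A)$, with $\kappa(A):=\infty$ if $\mu(A)=0$. Over nonempty $T\subseteq[n]$ with $|T|\le k$, define
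$$\mu_k(M):=\min_T\mu(M_{TT}),\qquad\theta_k(M):=\min_T\theta(M_{TT}),\qquad\kappa_k(M):=\max_T\kappa(M_{TT}).$$

The number $1/\mu(A)$ is the perturbation constant of Chen and Xiang [7]. The number $\theta(A)$ is the least share of $\|Ah\|^2$ carried by coordinates where $h$ and $Ah$ have the same sign.

**Proposition 2.3.** The following results hold.

1) $A$ is a P-matrix if and only if $\mu(A)>0$, and if and only if $\theta(A)>0$. Moreover, $\mu(A)$ is the distance in spectral norm from $A$ to the matrices that are not P-matrices.

2) $\|(Ah)_{I_+}\|\ge\mu(A)\|h\|$ for all $h$. Hence $\theta(A)\ge\kappa(A)^{-2}$.

3) If $A$ is symmetric positive definite, then $\kappa(A)$ is its usual condition number and $\theta(A)\ge4\kappa(A)/(1+\kappa(A))^2$.

**Remark 2.4.** Lemma 3.1 of [20] asserts that
$$f_2(x)=\tfrac12\big(\|x_+\circ y_+\|^2+\|(-x)_+\|^2+\|(-y)_+\|^2\big),\qquad y=Mx+q,$$
is convex for positive semidefinite $M$. This is not correct. For $M=\begin{pmatrix}2&1\\1&2\end{pmatrix}$ and $q=-9\cdot\mathbf 1$ we have $f_2(10,-3)=3217$ and $f_2(8,3)=3312.5$. The midpoint value $f_2(9,0)=3280.5$ exceeds their average. Our arguments use no merit function.

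## 3 Accumulated Violation Pursuit

### 3.1 Framework of AVP

The method keeps a working set $T$ and solves the LCP on it. Each index outside $T$ accumulates a budget at a rate equal to its squared violation. It enters $T$ when the budget reaches one.

> **Algorithm 3.1 (AVP).** Set $T_0=\emptyset$ and $b^0=0\in\mathbb R^n$. For $j=0,1,\dots$ do the following.
>
> *Subproblem.* Let $x^j$ vanish outside $T_j$ and satisfy $x^j_{T_j}\in\mathrm{sol}(M_{T_jT_j},q_{T_j})$.
>
> *Violation.* Set $v^j=(-Mx^j-q)_+$. If $v^j=0$, return $x^j$.
>
> *Accumulation.* Let $i_j$ attain $\eta_j:=\min\{(1-b^j_i)/(v^j_i)^2:\ v^j_i>0\}$. Set
> $$b^{j+1}=b^j+\eta_j\,v^j\circ v^j,\qquad T_{j+1}=T_j\cup\{i_j\}.$$

Since $v^j$ vanishes on $T_j$, we always have
$$|T_j|=j,\qquad 0\le b^j\le\mathbf 1,\qquad b^j_i=1\ \ (i\in T_j). \tag{3.1}$$
Only the columns indexed by $T_j$ are read.

**(a) The entering rule.** Raising budgets until one is tight is the primal-dual device of Bar-Yehuda and Even [3]. The method of [5] accumulates signed residual correlations to solve basis pursuit. In [1], indices are sampled in proportion to squared entries in order to hit an unknown support. Our rule is a deterministic relative of that idea, and its analysis needs no objective function.

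**(b) Computational complexity.** The subproblems are P-matrix LCPs that may be nonmonotone. The next lemma solves them by path following and variable fixing, in the spirit of [13] and [19].

**Lemma 3.1.** For a rational P-matrix $A$ of order $m$ and a rational vector $c$, the point in $\mathrm{sol}(A,c)$ can be computed exactly in time polynomial in the encoding length and $1/\theta_m(A)$. The value $\theta_m(A)$ need not be known.

### 3.2 Convergence analysis

**Theorem 3.2.** Let $k$ be a positive integer such that
$$s<k\,\theta_k(M). \tag{3.2}$$
This holds in particular if $k>\kappa_k(M)^2s$.

1) If (1.1) has a solution $x^*$, then AVP returns $x^*$ after reading at most $s/\theta_k(M)\le\kappa_k(M)^2s$ columns. For rational entries of bit length $\beta$, it uses $n\cdot\mathrm{poly}(k,\beta,\log n)$ bit operations.

2) Suppose instead that an $s$-sparse $x^*$ lies in $\mathrm{sol}(M,q+\zeta)$, where $\|\zeta_W\|\le\nu$ whenever $|W|\le k$. Then AVP applied to $(M,q)$ has an iterate $x^j$ with $j<k$ and
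$$\|x^j-x^*\|\le\frac{2\nu}{\mu_k(M)\big(1-\sqrt{s/(k\theta_k(M))}\big)}.$$

**Remark 3.3.** Two comments are in order.

i) For symmetric $M$, Proposition 2.3 3) shows that (3.2) follows from $k>s(1+\kappa)^2/(4\kappa)$ with $\kappa=\kappa_k(M)$. This bound is linear in $\kappa$. With $\kappa=(1+\delta)/(1-\delta)$ it reads $\delta<\sqrt{1-s/k}$, the constant found by Cai and Zhang [6] for $\ell_1$ minimization.

ii) The iteration bound extends to the sparse nonlinear problem raised at the end of [20]. Replace $Mx+q$ by $F(x)$, and assume that the subproblems of order at most $k$ are solvable. For $x,x'$ supported in a set $W$ with $|W|\le k$, put $h=(x-x')_W$, $w=(F(x)-F(x'))_W$ and $I_+=\{i:h_iw_i>0\}$. Assume that $\mu\|h\|\le\|w_{I_+}\|$ and $\|w\|\le L\|h\|$ always hold. If $k>(L/\mu)^2s$, the same proof shows that AVP reaches an $s$-sparse solution, when one exists, within $(L/\mu)^2s$ insertions.

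The column count is optimal even when the whole matrix is well conditioned.

**Proposition 3.4.** Let $R\ge2$ and $s\ge1$ be integers. Consider a randomized algorithm that accesses $M$ by columns. Suppose that it solves, with probability at least $1/2$, every solvable instance of (1.1) with $n=Rs$ and $\kappa_n(M)\le6\sqrt R$. Then it reads at least $(R/6-1)s$ columns in the worst case.

## 4 The quadratic barrier

Proposition 3.4 restricts the way $M$ is accessed, and its instances are easy once rows can be read. We now allow arbitrary algorithms and show that the *hypothesis* $k>\kappa^2s$ cannot be weakened by more than a constant factor.

### 4.1 Main result

In the planted clique model [12], a set $C\subseteq[N]$ of size $K$ is chosen uniformly. All pairs in $C$ are joined, and every other pair is joined independently with probability $1/2$. Finding $C$ is conjectured to be hard for $K\le N^{1/2-\delta}$, for any fixed $\delta>0$. Berthet and Rigollet [4] used this type of assumption for sparse principal components. We need only one clique size.

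**Hypothesis 4.1.** For $K=\lceil N^{1/6}\rceil^2$, no randomized polynomial-time algorithm finds $C$ with probability at least $1/3$ for all large $N$.

**Theorem 4.2.** There are absolute constants $c,\kappa_0>0$ with $c\kappa_0^2\ge2$ such that the following holds for every fixed $\kappa\ge\kappa_0$. Call a rational instance of (1.1) *admissible* if it has a solution and
$$\kappa_k(M)\le\kappa\qquad\text{for } k=\lceil c\kappa^2s\rceil.$$

1) Suppose a randomized algorithm solves, with probability at least $1/2$, every admissible instance in which $M$ is a P-matrix. Then for infinitely many $n$ it reads $\Omega(n^2/\ln^4n)$ entries of $M$ in the worst case, already for $s=O(\ln^2n)$. The implied constants depend only on $\kappa$.

2) Under Hypothesis 4.1, no randomized polynomial-time algorithm solves every admissible instance with probability at least $1/2$.

For comparison, if the same bound on $\kappa_k(M)$ holds at an order $k>\kappa^2s$, then AVP runs in polynomial time. For $s=O(\ln^2n)$ it reads only $O(n\ln^2n)$ entries.

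### 4.2 The hard instances

Fix an integer $p\ge10^5$, let $K\le N$ be a perfect square, and set
$$\epsilon=1/p,\qquad\ell=2\lceil\ln^2N\rceil,\qquad m=K\ell,\qquad s=3m,\qquad k=p^2m.$$
We use the following matrices.

- $\Pi=I_N\otimes\mathbf 1/\sqrt\ell\in\mathbb R^{N\ell\times N}$ is the isometry that makes $\ell$ copies of each vertex.
- $\Gamma\in\mathbb R^{m\times N}$ has independent uniform entries $\pm1/\sqrt m$ in its first $m/2$ rows. Its other rows are their negatives.
- $J\in\mathbb R^{m\times N\ell}$ has all entries equal to $1/m$.

Put $G=\Gamma\Pi^\top$, $U=4(4J-G)$ and $V=4J+G$. For a symmetric $B\in\mathbb R^{N\times N}$, let $\hat B=\Pi B\Pi^\top$ and define
$$M(B)=\begin{pmatrix}I&-(1-\epsilon)\hat B&\epsilon U^\top\\-\hat B&I&0\\0&-\epsilon V&\epsilon I\end{pmatrix},\qquad q=\epsilon\begin{pmatrix}-(62+16m)\mathbf 1\\\mathbf 1\\-m\mathbf 1\end{pmatrix}. \tag{4.1}$$
The order is $n=2N\ell+m$. The entries of $G$ are $\pm1/(\ell\sqrt K)$, so the data are rational when $B$ is.

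For $C\subseteq[N]$ with $|C|=K$, let $\hat C$ be the set of its $m$ copies. Put $u=\mathbf 1_C/\sqrt K$ and $\hat u=\Pi u$. We will choose $B$ close to $uu^\top$ on small sets.

The first two blocks then amplify the hidden direction $\hat u$ by a factor of order $p$. The third block holds a short random sketch of the second. It raises every slack in the first block, and takes part of this increase back on $\hat C$ only. This makes the solution sparse. Both effects pass through the same variables, so a principal submatrix cannot keep the second while losing the first.

**Lemma 4.3.** Fix $p$, let $K$ and $C$ depend arbitrarily on $N$, and put $M^0=M(uu^\top)$. With probability $1-o(1)$ over $\Gamma$ as $N\to\infty$, the following results hold.

1) There is an absolute constant $C_1$ such that $\|M^0_{TT}\|\le C_1$ and $\mu(M^0_{TT})\ge1/(C_1p)$ whenever $|T|\le k$.

2) There is a point $x=(x^{(1)},x^{(2)},x^{(3)})\in\mathrm{sol}(M^0,q)$ that depends only on $C$ and $\Gamma$. Its support $S$ consists of $\hat C$ in each of the first two blocks and the whole third block, so $|S|=s$. The nonzero entries of $x^{(1)}$ and $x^{(2)}$ lie in $[0.9,2]$ and agree on copies of a vertex. Moreover, $x^{(3)}\ge(m/2)\mathbf 1$, and $(M^0x+q)_i\ge0.9\epsilon$ for $i\notin S$.

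### 4.3 The constant in (3.2)

Theorem 4.2 loses a constant factor. In terms of $\theta_k$ there is no loss, as a simpler symmetric instance shows.

**Proposition 4.4.** Fix a rational $t\ge2$ and $\theta<1/t$. Under Hypothesis 4.1, no randomized polynomial-time algorithm solves, with probability at least $1/2$, every solvable instance of (1.1) with $\theta_{\lceil ts\rceil}(M)\ge\theta$.

By Theorem 3.2, the condition $\theta_{\lceil ts\rceil}(M)>1/t$ suffices for polynomial time.

## 5 Conclusion

A quantitative P$_k$-property is enough to solve the sparse LCP globally from few columns. The order needed is $k=\Theta(\kappa^2s)$, in contrast with the linear dependence on $\kappa$ in symmetric problems and in sparse convex optimization. This is unconditional for the number of entries read, and rests on the planted clique hypothesis for running time. We have not determined the best constant in front of $\kappa^2s$, and we have not tested AVP numerically.

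## Appendix A. Proofs of the results in Sections 2–4

### A.1 Proof of Proposition 2.3

We begin with 2). Let $w=Ah$, and write $w=w'+w''$, where $w'$ keeps the entries in $I_+$ and $w''$ keeps the others. For $\delta>0$ put $h^\delta=h-\delta w''$. If $w''_i\ne0$, then $h^\delta_iw_i<0$, and we set $\Lambda_{ii}=-w_i/h_i^\delta>0$. Otherwise we set $\Lambda_{ii}=0$. Then
$$(A+\Lambda)h^\delta=w'-\delta Aw''.$$
Letting $\delta\to0$ gives $\mu(A)\|h\|\le\|w'\|$. The bound on $\theta(A)$ follows from $\|w\|\le\|A\|\|h\|$.

1) If $\mu(A)>0$, then $\theta(A)>0$ by 2). If $\theta(A)>0$, then $I_+$ is nonempty for every $h\ne0$, so $A$ is a P-matrix. If $A$ is a P-matrix, compactness gives $a>0$ with $\max_ih_i(Ah)_i\ge a$ for all unit vectors $h$. Since $h_i(Ah)_i\le h_i((A+\Lambda)h)_i\le\|(A+\Lambda)h\|$, we obtain $\mu(A)\ge a$.

The function $\mu$ is 1-Lipschitz, so the stated distance is at least $\mu(A)$. For any $\Lambda$ and unit $h$, the matrix $A-(A+\Lambda)hh^\top$ has $\mu=0$. This gives the reverse inequality.

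3) Let $\lambda$ and $L$ be the extreme eigenvalues of $A$. Clearly $\mu(A)=\lambda$. Since $(LI-A)(A-\lambda I)$ is positive semidefinite,
$$(L+\lambda)\langle h,w\rangle\ge\|w\|^2+L\lambda\|h\|^2\ge2\sqrt{L\lambda}\,\|h\|\|w\|.$$
This is Kantorovich's inequality. The claim follows from $\langle h,w\rangle\le\|h\|\|w_{I_+}\|$. ∎

### A.2 Proof of Lemma 3.1

We may assume that a positive rational $\theta\le\theta_m(A)$ is given. Otherwise we try $\theta=1/2,1/4,\dots$, stop each run at its time bound, and test its answer.

Let $x^*$ be the solution and $y^*=Ax^*+c$. If $-A^{-1}c\ge0$, this vector is $x^*$. Otherwise $y^*\neq0$, and it suffices to find one $i$ with $y^*_i>0$. Indeed, then $x_i^*=0$, so we delete index $i$ and repeat on the smaller problem.

By Cramer's rule we can compute an integer $Z\ge3$, polynomial in the encoding length and $\ln(1/\theta)$, such that
$$m/\theta,\quad\|A\|,\quad\|A\mathbf 1+c\|,\quad\|x^*\|_\infty,\quad1/\|y^*\|_\infty\ \le\ e^Z.$$
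Put $\omega=\theta/16$, $H=\lceil\sqrt{m/\theta}\,(6Z+2)\rceil+2$ and $\Phi_\tau(x)=Ax+c+\tau\ln x$. Call $(x,\tau)$ *centred* if $x>0$, $\tau\ge e^{-4Z}$ and $\|\Phi_\tau(x)\|\le\omega\tau$.

*Proximity.* We claim that every centred pair satisfies
$$\|\ln x+y^*/\tau\|_\infty\le H. \tag{A.1}$$
Obtain $\hat x$ from $x$ by zeroing the entries below $e^{-6Z}$, and put $\hat y=A\hat x+c$. Then $\|A(x-\hat x)\|\le\tau$, so $\|\hat y+\tau\ln x\|_\infty\le2\tau$. Let $h=\hat x-x^*$ and $w=Ah=\hat y-y^*$. There are two cases for $i\in I_+$.

- If $h_i,w_i>0$, then $x_i\ge e^{-6Z}$. Hence $w_i\le\hat y_i\le(6Z+2)\tau$.
- If $h_i,w_i<0$, then $x_i^*>0$, so $y_i^*=0$ and $x_i\le e^Z$. Hence $w_i=\hat y_i\ge-(Z+2)\tau$.

Therefore $\|w\|\le\|w_{I_+}\|/\sqrt\theta\le\sqrt{m/\theta}\,(6Z+2)\tau$, which proves (A.1).

*Newton step.* Suppose $A(x\circ d)+\tau d=r$, and put $h=x\circ d$ and $w=Ah$. On $I_+$ the numbers $w_i$ and $d_i$ have the same sign, so $|w_i|\le|r_i|$. Thus $\|w\|\le\|r\|/\sqrt\theta$ and $\tau\|d\|\le2\|r\|/\sqrt\theta$. In particular this linear system for $d$ is nonsingular.

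At a centred pair take $r=-\Phi_\tau(x)$, so that $\|d\|\le\sqrt\theta/8$. The point $x^+=x\circ(\mathbf 1+d)$ satisfies
$$\|\Phi_\tau(x^+)\|=\tau\|\ln(\mathbf 1+d)-d\|\le\tau\|d\|^2\le\omega\tau/4.$$

*Path following.* Start from the centred pair $(\mathbf 1,3^Z/\omega)$. After each Newton step, an approximate evaluation of $\ln x^+$ certifies one of two alternatives.

- Some $\ln x_i^+<-H$. Then $y_i^*>0$ by (A.1), and we stop.
- All $\ln x^+_i\ge-H-2$. Then $\|\ln x^+\|\le m(H+2)$ by (A.1). We replace $\tau$ by $\tau'=(1-\sigma)\tau$, where $\sigma=\omega/(4m(H+2))$. This gives $\|\Phi_{\tau'}(x^+)\|\le\omega\tau/2\le\frac23\omega\tau'$.

The second alternative is impossible when $\tau\le2e^{-4Z}$, by (A.1) and $\|y^*\|_\infty/\tau\ge e^{3Z}/2>2H+3$. So all pairs are centred, and the loop ends within $O(Z/\sigma)$ steps. All entries of the iterates lie between $e^{-H-3}$ and $e^{H+1}$. Hence polynomially many bits keep the rounding errors within the slack $\omega\tau'/3$. ∎

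### A.3 Proof of Theorem 3.2

Write $\theta=\theta_k(M)$, and let $S$ be the support of $x^*$. By (3.2), $M$ is a P$_k$-matrix, so the iterates are defined while $j\le k$. We first prove 2).

*Step 1.* We find $j<k$ and $W\supseteq T_j\cup S$ such that
$$|W|\le k,\qquad\|v^j_S\|^2\le(s/k)\|v^j_W\|^2. \tag{A.2}$$
If AVP stops while $|T_j\cup S|<k$, then $v^j=0$ and $W=T_j\cup S$ works. Otherwise let $l\le k$ be the first index with $|T_l\cup S|=k$, and put $W=T_l\cup S$. Let $\sigma=\sum_{i\in S}b^l_i$. By (3.1),
$$\sigma\le|S|\le s<k,\qquad\sum_{i\in W}b^l_i=k-|S|+\sigma>0.$$
Hence $\sigma\le(s/k)\sum_{i\in W}b^l_i$, that is,
$$\sum_{j<l}\eta_j\big(\|v_S^j\|^2-(s/k)\|v_W^j\|^2\big)\le0.$$
The $\eta_j$ are nonnegative and not all zero, so some $j<l$ satisfies (A.2).

*Step 2.* Drop the superscript $j$. Put $y=Mx+q$, $y^*=Mx^*+q+\zeta$, $h=(x^*-x)_W$ and $w=M_{WW}h$. Both points are supported in $W$, so $w+\zeta_W=(y^*-y)_W$. Since $y^*\ge0$, we have $v_i\le|y_i^*-y_i|$, and therefore
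$$\|v_W\|\le\|w\|+\nu. \tag{A.3}$$
Both pairs $(x,y)$ and $(x^*,y^*)$ are complementary. Thus, for $i\in W$,
$$h_i(w_i+\zeta_i)=-x_i^*y_i-x_iy_i^*.$$
Let $i\in I_+$. If this quantity is positive, then $x_i^*>0$ and $y_i<0$, so $i\in S$ and $w_i+\zeta_i=v_i$. If it is not positive, then $h_iw_i>0$ forces $|w_i|\le|\zeta_i|$. Consequently
$$\|w_{I_+}\|\le\|v_S\|+\nu. \tag{A.4}$$
Combining (A.2)–(A.4) with $\|w\|\le\|w_{I_+}\|/\sqrt\theta$ gives
$$\|w_{I_+}\|\le\sqrt{s/(k\theta)}\,\|w_{I_+}\|+2\nu.$$
Now 2) follows from Proposition 2.3 2).

*Step 3.* To prove 1), let $k'=\lfloor s/\theta\rfloor+1\le k$. Since $\theta_{k'}(M)\ge\theta$, condition (3.2) holds for $k'$. Part 2) with $\nu=0$ gives $x^j=x^*$ for some $j\le s/\theta$, and AVP stops there.

Each subproblem takes $\mathrm{poly}(k,\beta)$ time by Lemma 3.1, because $1/\theta<k$. By Cramer's rule the entries of $x^j$ and $v^j$ have bit length $\mathrm{poly}(k,\beta)$. So do the $\eta_j$, which solve the nonsingular triangular system $\sum_{j\le l}\eta_j(v^j_{i_l})^2=1$, $l=0,1,\dots$. The rest of an iteration takes $O(nk)$ arithmetic operations. ∎

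### A.4 Proof of Proposition 3.4

Let $q=-\mathbf 1$, and let $M$ be block diagonal with $s$ blocks of order $R$. In each block, independently, replace a uniformly chosen column $j$ of the identity by $\mathbf 1/\sqrt R$. The unique solution equals $\sqrt R$ at the chosen indices and is zero elsewhere.

A block $A$ has norm at most 2. If $(A+\Lambda)h=w$, then $|h_j|\le\sqrt R|w_j|$ and $|h_i|\le|w_i|+|w_j|$ for $i\neq j$. So $\|h\|\le3\sqrt R\|w\|$. The same bounds hold for principal submatrices, and hence $\kappa_n(M)\le6\sqrt R$.

Fix the coins of the algorithm so that it succeeds on at least half of the $R^s$ instances. Reading a column reveals only whether it was chosen, and at most $s$ columns were. With $Q$ reads there are therefore at most $\binom{Q+s}{s}\le(e(Q+s)/s)^s$ possible outputs. This number must be at least $R^s/2$, so $Q\ge(R/6-1)s$. ∎

### A.5 Proof of Lemma 4.3

Put $g=G^\top G\mathbf 1_{\hat C}$ and $\gamma=\sqrt m\,\Gamma u$. With probability $1-o(1)$,
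$$\|\Gamma z\|\le2\|z\|\ \text{ for all $K$-sparse }z,\qquad\|g-\mathbf 1_{\hat C}\|_\infty\le\tfrac18,\qquad\frac1m\sum_j\gamma_j^4\le4. \tag{A.5}$$
The three bounds are obtained as follows.

- An $r\times N$ matrix of independent uniform entries $\pm1/\sqrt r$ satisfies the first bound with probability $1-o(1)$ when $r/(K\ln N)\to\infty$ [2, Theorem 5.2]. Apply this to $\sqrt2$ times the first half of $\Gamma$.
- The vector $g$ consists of $\ell$ copies of each entry of $\Gamma^\top\Gamma\mathbf 1_C$. Each entry of $\Gamma^\top\Gamma\mathbf 1_C-\mathbf 1_C$ is $2/m$ times a sum of at most $mK/2$ independent signs. By Hoeffding's inequality, the second bound fails with probability at most $2Ne^{-\ell/256}$.
- The first $m/2$ of the $\gamma_j$ are independent, with $\mathbb E\gamma_j^4\le3$ and $\mathbb E\gamma_j^8\le105$. Chebyshev's inequality gives the third bound.

We assume (A.5) from now on.

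1) *Norm bounds.* If $z$ is supported in $\hat C$, then $\|Jz\|\le\|z\|$ and $\|Gz\|\le2\|z\|$. Hence
$$\|Vz\|\le6\|z\|,\qquad\|Uz\|\le24\|z\|. \tag{A.6}$$
Now let $z$ be any $k$-sparse vector. Then $\|Jz\|\le p\|z\|$. The vector $z'=\Pi^\top z$ satisfies $\|z'\|\le\|z\|$ and $\|z'\|_1\le\sqrt{k/\ell}\,\|z\|=p\sqrt K\|z\|$. Splitting $z'$ into groups of $K$ entries in order of decreasing magnitude gives
$$\|Gz\|\le2\big(\|z'\|+\|z'\|_1/\sqrt K\big)\le4p\|z\|.$$
Thus
$$\|Vz\|\le8p\|z\|,\qquad\|Uz\|\le32p\|z\|. \tag{A.7}$$
It follows that $\|M^0_{TT}\|\le42$ for $|T|\le k$.

*Reduction to one equation.* Let $(M^0_{TT}+\Lambda)h=w$ with $\|w\|=1$, and extend $h$ and $w$ by zeros. Put $\alpha_i=\langle\hat u,h^{(i)}\rangle$ for $i=1,2$. There are diagonal matrices $D_1,D_2,D_3$, with entries in $[0,1]$ and vanishing outside $T$, such that
$$\begin{aligned}h^{(1)}&=D_1\big(w^{(1)}+(1-\epsilon)\alpha_2\hat u-\epsilon U^\top h^{(3)}\big),\\h^{(2)}&=D_2\big(w^{(2)}+\alpha_1\hat u\big),\\h^{(3)}&=D_3\big(p\,w^{(3)}+Vh^{(2)}\big).\end{aligned} \tag{A.8}$$
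Let $a_i=D_i\hat u$ and $\bar a_i=\langle\hat u,a_i\rangle\in[0,1]$ for $i=1,2$. Then
$$\alpha_2=\langle a_2,w^{(2)}\rangle+\alpha_1\bar a_2,\qquad h^{(3)}=r+\alpha_1D_3Va_2,$$
where $r=D_3(p\,w^{(3)}+VD_2w^{(2)})$ has norm at most $9p$ by (A.7). Taking the inner product of the first line of (A.8) with $\hat u$ gives
$$\Psi\alpha_1=\langle a_1,w^{(1)}\rangle+(1-\epsilon)\bar a_1\langle a_2,w^{(2)}\rangle-\epsilon\langle Ua_1,r\rangle,$$
where
$$\Psi:=1-(1-\epsilon)\bar a_1\bar a_2+\epsilon\langle Ua_1,D_3Va_2\rangle.$$
By (A.6), $|\Psi\alpha_1|\le218$.

*A lower bound on $\Psi$.* Put $\Delta=1-\bar a_1\bar a_2$. Since $(1-d)^2\le1-d$ on $[0,1]$, we have $\|a_i-\hat u\|^2\le1-\bar a_i\le\Delta$. By (A.6),
$$\langle Ua_1,D_3Va_2\rangle\ge\langle U\hat u,D_3V\hat u\rangle-288\sqrt\Delta.$$
Next, $J\hat u=\mathbf 1/\sqrt m$ and $G\hat u=\gamma/\sqrt m$. Using $\gamma_j^2-16\le\gamma_j^4/64$, we get
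$$(U\hat u)_j(V\hat u)_j=\frac{4(16-\gamma_j^2)}{m}\ge-\frac{\gamma_j^4}{16m}.$$
So (A.5) gives $\langle U\hat u,D_3V\hat u\rangle\ge-1/4$ for every $D_3$. Since $p\ge10^5$,
$$\Psi\ge\frac{3\epsilon}4+(1-\epsilon)\Delta-288\epsilon\sqrt\Delta\ge\frac{3\epsilon}4-\frac{144^2\epsilon^2}{1-\epsilon}\ge\frac\epsilon2.$$
Thus $|\alpha_1|\le436p$. It follows that $\|h^{(2)}\|$, $|\alpha_2|$ and $\|h^{(3)}\|\le9p+6|\alpha_1|$ are all $O(p)$. Finally, $\epsilon\|D_1U^\top\|\le32$ by (A.7), so $\|h^{(1)}\|=O(p)$. All constants are absolute, which proves 1).

2) Let $\bar g\in[7/8,9/8]$ be the mean of $g$ over $\hat C$, and let $\xi=61/(65-4\bar g)\in[0.99,1.01]$. Define
$$x^{(1)}_i=\xi+\epsilon+4\epsilon\xi(g_i-\bar g)\ \ (i\in\hat C),\qquad x^{(2)}=\xi\mathbf 1_{\hat C},\qquad x^{(3)}=m\mathbf 1+\xi V\mathbf 1_{\hat C},$$
with $x^{(1)}_i=0$ for $i\notin\hat C$. The stated bounds on $x$ hold, since $\|G\mathbf 1_{\hat C}\|_\infty\le\sqrt K$.

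Let $y=M^0x+q$. Direct substitution gives $y^{(3)}=0$. The mean of $x^{(1)}$ over $\hat C$ is $\xi+\epsilon$, so $y^{(2)}$ equals $0$ on $\hat C$ and $\epsilon$ elsewhere.

The rows of $G$ come in opposite pairs, so $G^\top\mathbf 1=0$. Hence $U^\top\mathbf 1=16\cdot\mathbf 1$ and $U^\top V\mathbf 1_{\hat C}=64\cdot\mathbf 1-4g$. The choice of $\xi$ gives $64\xi-62=4\xi\bar g-\xi-1$, and so
$$y^{(1)}=x^{(1)}-(1-\epsilon)\xi\mathbf 1_{\hat C}+\epsilon\big(4\xi(\bar g\mathbf 1-g)-(1+\xi)\mathbf 1\big).$$
This vanishes on $\hat C$. Outside $\hat C$ we have $\bar g-g_i\ge3/4$, so $y_i^{(1)}\ge\epsilon(2\xi-1)\ge0.9\epsilon$. ∎

### A.6 Proof of Theorem 4.2

Choose $C$ uniformly and $\Gamma$ independently. In both parts we take $M=M(B)$ with $B=uu^\top+E$, and we use $x$ and $S$ from Lemma 4.3. Here $k=p^2m$, as in Section 4.2.

A set $T$ with $|T|\le k$ meets the copies of a set $W$ of at most $k$ vertices, and $\|(M-M^0)_{TT}\|\le2\|E_{WW}\|$. Suppose that
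$$\max_{|W|\le k}\|E_{WW}\|\le\frac1{4C_1p}. \tag{A.9}$$
Since $\mu$ is 1-Lipschitz, Lemma 4.3 then gives $\mu_k(M)\ge1/(2C_1p)$ and $\kappa_k(M)\le C_0p$ for an absolute constant $C_0$. Set
$$\kappa_0=10^5C_0,\qquad c=\frac1{12C_0^2},\qquad p=\lfloor\kappa/C_0\rfloor.$$
Then $k=p^2s/3\ge\lceil c\kappa^2s\rceil\ge2s$. If the instance has a solution with support $S$, it is therefore admissible. That solution is then the only $s$-sparse one, and it reveals $C$.

1) Let $K$ be a perfect square, independent of $N$ and large in terms of $p$. Take
$$B=\big(\mathbf 1_C\mathbf 1_C^\top-\mathrm{Diag}(\mathbf 1_C)\big)/(K-1).$$
Then $E$ is supported in $C\times C$ and $\|E\|=1/(K-1)$, so (A.9) holds.

Order the indices as follows: the second block outside $\hat C$, then $S$, then the first block outside $\hat C$. In this order $M$ is block triangular with diagonal blocks $I$, $M_{SS}$, $I$. Since $|S|\le k$, it is a P-matrix.

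We now correct $x$. Let $d$ be supported in $S$ with $M_{SS}d_S=-((M-M^0)x)_S$. Then $\|d\|=O(p\sqrt m/K)$. Permuting the copies of a vertex preserves this nonsingular system, so $d^{(1)}$ and $d^{(2)}$ agree on copies. Their entries are therefore $O(p/\sqrt K)$, and $x+d$ is positive on $S$ for large $K$ and $N$.

The slack $M(x+d)+q$ vanishes on $S$. Outside $S$ it differs from $M^0x+q$ only by entries of $\epsilon U^\top d^{(3)}$. These are $O(1/\sqrt K)$, because the columns of $U$ have norm at most $20/\sqrt\ell$. So for large $K$ the point $x+d$ is a solution with support $S$.

It remains to count reads, by an argument like that of [16]. Suppose the algorithm reads at most $Q$ entries. Fix $\Gamma$ and its coins, and consider its first $Q$ reads on the input $M(0)$. These do not depend on $C$, and neither does $q$. Each entry of $M$ involves at most one entry of $B$, which is nonzero with probability at most $K^2/N^2$. If none of these entries is nonzero, the run on $M(B)$ coincides with the run on $M(0)$, whose output does not depend on $C$. Hence
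$$\frac12-o(1)\le\frac{QK^2}{N^2}+\binom NK^{-1}.$$
Since $n=\Theta(N\ln^2N)$ and $s=3K\ell$, the claim follows.

2) Let $K=\lceil N^{1/6}\rceil^2$. Given the graph, let $Y$ have entry $1$ on the diagonal and on edges, and $-1$ elsewhere. Take $B=Y/K$. The instance (4.1) can be built in polynomial time without knowing $C$. Given $C$, the matrix $KE$ vanishes on $C\times C$, and its other entries above the diagonal are independent signs.

For a unit vector $z$, Hoeffding's inequality gives $\Pr(|z^\top KEz|>1+\lambda)\le2e^{-\lambda^2/4}$. Take $\lambda=4\sqrt{k\ln N}$. Apply a union bound over at most $N^k$ sets $W$ and a $1/4$-net of at most $9^k$ points in each unit sphere. With probability $1-o(1)$,
$$\max_{|W|\le k}\|E_{WW}\|\le\frac{2(1+4\sqrt{k\ln N})}{K}=o(1). \tag{A.10}$$
So (A.9) holds. Next let $z\in[0,2]^N$ be supported in $C$ and, given $C$, independent of the edges. Hoeffding's inequality gives, with probability $1-o(1)$,
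$$\|Ez\|_\infty\le4\sqrt{(\ln N)/K}. \tag{A.11}$$
Apply (A.11) to the two vectors of which $x^{(1)}$ and $x^{(2)}$ are copies. It shows that $(M-M^0)x$ has entries $o(1)$. This vector also vanishes on $S$, because $E_{CC}=0$. By Lemma 4.3 2), $x\in\mathrm{sol}(M,q)$ for large $N$.

A polynomial-time solver for admissible instances would thus find $C$ with probability at least $1/2-o(1)$. This contradicts Hypothesis 4.1. ∎

### A.7 Proof of Proposition 4.4

Take $K$ and $B=uu^\top+E$ as in part 2) of A.6. Put $s=K$, $k=\lceil tK\rceil$, $t'=k/K$ and $\delta=1/\lceil\ln N\rceil$. Define
$$M=I-(1+\delta)B+\mathbf 1\mathbf 1^\top/k,\qquad q=(\delta-1/t')\mathbf 1.$$
The slack at $\mathbf 1_C$ is zero on $C$ and equals $\delta-(1+\delta)(E\mathbf 1_C)_i$ elsewhere. By (A.11), $\mathbf 1_C\in\mathrm{sol}(M,q)$ with probability $1-o(1)$.

By the argument for (A.10), uniformly over $|T|=k$, the matrix $M_{TT}$ is within $o(1)$ of
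$$A=I-u_Tu_T^\top+ff^\top,\qquad f=\mathbf 1/\sqrt k.$$
Put $\phi=|T\cap C|/K$, so that $\|u_T\|^2=\phi$ and $\langle u_T,f\rangle^2=\phi^2/t'$. On a plane containing $u_T$ and $f$, the matrix $A$ has eigenvalues $\lambda_-\le1\le\lambda_+$ with
$$\lambda_-+\lambda_+=3-\phi,\qquad\lambda_-\lambda_+=2(1-\phi)+\phi^2/t'.$$
All its other eigenvalues equal 1. Since $t'\ge2$,
$$4t'\lambda_-\lambda_+-(\lambda_-+\lambda_+)^2=(1-\phi)(8t'-9-3\phi)\ge0.$$
Hence $4\kappa(A)/(1+\kappa(A))^2\ge1/t'$, and $\lambda_-\ge1/(4t')$ is bounded away from zero. Smaller sets $T$ are covered by eigenvalue interlacing. Proposition 2.3 3) now gives $\theta_k(M)\ge1/t-o(1)>\theta$ for large $N$.

Since $k\ge2s$, the only $s$-sparse solution is $\mathbf 1_C$. A polynomial-time solver would therefore contradict Hypothesis 4.1. ∎

## References

[1] K. Axiotis and M. Sviridenko, *Sparse convex optimization via adaptively regularized hard thresholding*, arXiv:2006.14571, 2020.

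[2] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, *A simple proof of the restricted isometry property for random matrices*, Constr. Approx., 28 (2008), pp. 253–263.

[3] R. Bar-Yehuda and S. Even, *A linear-time approximation algorithm for the weighted vertex cover problem*, J. Algorithms, 2 (1981), pp. 198–203.

[4] Q. Berthet and P. Rigollet, *Complexity theoretic lower bounds for sparse principal component detection*, in Proc. COLT, 2013.

[5] M. Burger, M. Möller, M. Benning, and S. Osher, *An adaptive inverse scale space method for compressed sensing*, Math. Comp., 82 (2013), pp. 269–299.

[6] T. T. Cai and A. Zhang, *Sparse representation of a polytope and recovery of sparse signals and low-rank matrices*, IEEE Trans. Inform. Theory, 60 (2014), pp. 122–132.

[7] X. Chen and S. Xiang, *Perturbation bounds of P-matrix linear complementarity problems*, SIAM J. Optim., 18 (2007), pp. 1250–1265.

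[8] X. Chen and S. Xiang, *Sparse solutions of linear complementarity problems*, Math. Program., 159 (2016), pp. 539–556.

[9] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[10] M. E.-Nagy and L. A. Végh, *Handicap reduction for linear complementarity problems*, arXiv:2605.10701, 2026.

[11] P. Jain, A. Tewari, and P. Kar, *On iterative hard thresholding methods for high-dimensional M-estimation*, in Proc. NIPS, 2014.

[12] M. Jerrum, *Large cliques elude the Metropolis process*, Random Structures Algorithms, 3 (1992), pp. 347–359.

[13] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Springer, 1991.

[14] H. Lin, V. Mirrokni, and D. P. Woodruff, *The condition-number barrier in sparse least squares*, arXiv:2608.02588, 2026.

[15] H. Ma, L. A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

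[16] M. Z. Rácz and B. Schiffer, *Finding a planted clique by adaptive probing*, ALEA Lat. Am. J. Probab. Math. Stat., 17 (2020).

[17] M. Shang, C. Zhang, and N. Xiu, *Minimal zero norm solutions of linear complementarity problems*, J. Optim. Theory Appl., 163 (2014).

[18] M. Shang, S. Zhou, and N. Xiu, *Extragradient thresholding methods for sparse solutions of co-coercive NCPs*, J. Inequal. Appl., 2015.

[19] É. Tardos, *A strongly polynomial algorithm to solve combinatorial linear programs*, Oper. Res., 34 (1986), pp. 250–256.

[20] S. Zhou, M. Shang, L. Pan, and M. Li, *Newton hard thresholding pursuit for sparse LCP via a new merit function*, arXiv:2004.02244, 2020.
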